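\documentclass[11pt]{article}

\usepackage[colorlinks=true,linkcolor=blue,urlcolor=black,citecolor=blue]{hyperref}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\svec}{\mathrm{svec}}
\newcommand{\smat}{\mathrm{smat}}
\newcommand{\Gt}{\widetilde{\Gamma}}

\begin{document}

\title{A Short Analysis of Least-Squares Temporal Difference Learning\\ for the Linear Quadratic Regulator}
\author{Claude}
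\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tu and Recht bounded the length of a trajectory from which the Least-Squares Temporal Difference (LSTD) estimator learns the value function of a stabilizing policy for the Linear Quadratic Regulator (LQR). We give a short proof of their theorem, with the same dependence on all problem parameters and fewer logarithms. Its only non-elementary ingredient is Gaussian hypercontractivity, which replaces mixing coefficients, empirical process theory and martingale concentration. We also show that the original statement needs a correction in one corner, where the error bound exceeds one and the failure probability is extremely small. Our proof covers all other cases, and it covers this corner too if the last state of the trajectory is discarded.
\end{abstract}

\section{Introduction}

The Linear Quadratic Regulator (LQR) has become a standard test of how much data reinforcement learning needs in continuous state spaces. The most basic task is policy evaluation: observe one trajectory under a fixed controller, and estimate that controller's value function. Tu and Recht~\cite{tu17} gave the first finite-time guarantee for the Least-Squares Temporal Difference (LSTD) estimator~\cite{bradtke96} on this task. Up to instance-dependent factors, their main theorem~\cite[Theorem~4.3]{tu17} says that about $n^2/\varepsilon^2$ steps give relative error $\varepsilon$ in state dimension $n$.

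The original proof has three parts. A fixed-point argument bounds the error by a noise term divided by the least eigenvalue of a sample covariance matrix. The eigenvalue is controlled through total-variation mixing estimates, blocking, small-ball probabilities and Rademacher complexity. The noise is controlled through the Hanson--Wright inequality, a time-varying truncation and the matrix Freedman inequality.

In this paper, both probabilistic parts come from Nelson's hypercontractivity theorem. Applied to the transition operator, it bounds the Laplace transform of a sum along the trajectory by that of a single stationary summand. Averaging this bound over a small ball around the least eigenvector gives the eigenvalue estimate. The noise term is a polynomial of degree four in Gaussian variables, so the same theorem reduces its tail to its variance. The fixed-point argument is replaced by completing a square.

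Completing the square exposes a boundary term, due to the last observed state, which was overlooked in~\cite{tu17}. Because of this term the theorem is false exactly as printed (Appendix~\ref{sec:counter}). We prove it, with no further assumption, whenever the relative error it promises is at most one, so the sample complexity of~\cite{tu17} is recovered in full. When the promised error exceeds one, we prove it under a condition on the failure probability that is sharp up to a constant. For the version of LSTD that discards the last state, we prove it in all cases.

\subsection{Related Work}

The reduction used in~\cite{tu17} is due to Lazaric et al.~\cite{lazaric12}, who treat bounded features and discard the last state; they call this estimator \emph{pathwise} LSTD. Abbasi-Yadkori et al.~\cite{abbasi19} carry the analysis of~\cite{tu17} over to average costs, reusing its eigenvalue and noise lemmas. Krauth et al.~\cite{krauth19} study an average-cost estimator for $Q$-functions by combining martingale small-ball and self-normalized inequalities. Their minimum trajectory length is quartic in the dimension, whereas the one needed here is quadratic. For sample covariances of dependent data, Ziemann~\cite{ziemann22} gives a simple Laplace transform argument when the covariates are themselves Gaussian, and Ziemann et al.~\cite{ziemann23} handle general covariates through $\beta$-mixing.

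The individual devices below are known; our contribution is to combine them for this problem. Decoupling a Gaussian Markov process by hypercontractivity is an idea from constructive field theory~\cite{guerra75}, and Klein et al.~\cite{klein82} prove such an inequality for general stationary Gaussian processes. Averaging near an eigenvector is a bare form of the PAC-Bayesian method of Oliveira~\cite{oliveira16}, with compactly supported smoothing as in Mourtada~\cite{mourtada22}. The completed square is the sample-path version of the decomposition of temporal difference learning into an $L^2$ norm and a Dirichlet form, due to Ollivier~\cite{ollivier18} and Liu and Olshevsky~\cite{liu21}. Hypercontractivity of polynomials, and the lower bound on the variance of the quadratic features, already appear in the small-ball estimate of~\cite{tu17}.

\section{A Sample Covariance Bound for Linear Dynamical Systems}
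\label{sec:cov}

Let $L$ be an $n \times n$ matrix with spectral radius $\rho(L) < 1$, and let
\begin{align}
  X_0 = 0 \:, \quad X_{k+1} = L X_k + W_k \:, \quad W_k \sim \calN(0, I) \text{ i.i.d.} \label{eq:system}
\end{align}
The stationary law is $\nu_\infty = \calN(0, P_\infty)$, where $P_\infty \succeq I$ solves $L P_\infty L^\T = P_\infty - I$. The state $X_k$ has covariance $P_k = P_\infty - L^k P_\infty (L^k)^\T$. We write $\E_\infty$ for expectation when the system is instead started from $X_0 \sim \nu_\infty$. The \emph{decorrelation time} $m$ is the least positive integer with
\begin{align}
  L^{m-1} P_\infty (L^{m-1})^\T \preceq \tfrac13 P_\infty \:. \label{eq:m}
\end{align}
Since $L P_\infty L^\T \preceq P_\infty$, all higher powers of $L$ satisfy the same inequality. Throughout, $\norm{\cdot}$ is the Euclidean or operator norm, and $C$ is a universal constant that may change from line to line.

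Here is the one result that we import.

\begin{lem}[Gaussian hypercontractivity, Nelson~\cite{nelson73}; see {\cite[Chapter~5]{janson97}}]
\label{lem:nelson}
\leavevmode
\begin{enumerate}[(a)]
\item Let $Y, Y' \sim \calN(0, I)$ be jointly Gaussian with $\norm{\E[Y' Y^\T]} \leq 1/\sqrt{3}$. Then every square-integrable $F$ satisfies $\norm{\E[F(Y') \mid Y]}_{L^4} \leq \norm{F(Y')}_{L^2}$.
\item If $f$ is a polynomial of degree at most $p$ in jointly Gaussian variables and $q \geq 2$, then $\norm{f}_{L^q} \leq (q-1)^{p/2} \norm{f}_{L^2}$.
\end{enumerate}
\end{lem}

By (b) and the triangle inequality, a sum $h$ of squares of such polynomials satisfies
\begin{align}
  \norm{h}_{L^q} \leq (2q-1)^p \, \E h \:, \quad q \geq 1 \:. \label{eq:sos}
\end{align}
In particular, $\norm{h}_{L^2} \leq 9 \, \E h$ when $p = 2$. Part (a) takes care of the dependence along the trajectory.

\begin{lem}
\label{lem:decouple}
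For measurable $h : \R^n \times \R^n \to [0, \infty)$ and $N \geq 4m$,
\begin{align*}
  \E \exp\Big( -\frac{1}{4m} \sum_{k=1}^{N} h(X_k, X_{k+1}) \Big) \leq 2^n \big( \E_\infty e^{-h(X_0, X_1)} \big)^{N/(8m)} \:.
\end{align*}
\end{lem}
\begin{proof}
Put $g_k := e^{-h(X_k, X_{k+1})/4} \leq 1$ and $\theta := (\E_\infty g_0^4)^{1/4} \leq 1$. Let $F_0 := 1$ and
$F_M(x) := \E[g_0 g_m \cdots g_{(M-1)m} \mid X_0 = x]$. In the stationary system, the Markov property gives
\begin{align*}
  F_{M+1}(X_0) = \E_\infty\big[ \, g_0 \, \E_\infty[F_M(X_m) \mid X_1] \; \big| \; X_0 \big] \:.
\end{align*}
The standard Gaussian vectors $P_\infty^{-1/2} X_m$ and $P_\infty^{-1/2} X_1$ have cross-covariance $P_\infty^{-1/2} L^{m-1} P_\infty^{1/2}$, whose norm is at most $1/\sqrt3$ by \eqref{eq:m}. Jensen, Cauchy--Schwarz and Lemma~\ref{lem:nelson}(a) therefore give
\begin{align*}
  \norm{F_{M+1}}_{L^2(\nu_\infty)} \leq \theta \, \norm{\E_\infty[F_M(X_m) \mid X_1]}_{L^4} \leq \theta \, \norm{F_M}_{L^2(\nu_\infty)} \:,
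\end{align*}
and so $\norm{F_M}_{L^2(\nu_\infty)} \leq \theta^M$.

Return to $X_0 = 0$. For $j \geq m$ we have $\frac23 P_\infty \preceq P_j \preceq P_\infty$, so the density of $X_j$ with respect to $\nu_\infty$ is at most $(\det P_\infty / \det P_j)^{1/2} \leq 2^n$. Hence $\E F_M(X_j) \leq 2^n \theta^M$. Take $M = \lfloor N/m \rfloor - 1 \geq N/(2m)$. Keeping only the indices $m \leq k < (M+1)m$ and applying H\"older's inequality across residues modulo $m$,
\[
  \E \prod_{k=1}^{N} g_k^{1/m} \leq \prod_{j=m}^{2m-1} \big( \E F_M(X_j) \big)^{1/m} \leq 2^n \theta^{N/(2m)} \:. \qedhere
\]
\end{proof}

\begin{thm}
\label{thm:cov}
Let $H = \sum_i q_i q_i^\T$ be a finite sum, where each $q_i : \R^n \times \R^n \to \R^d$ is a polynomial map of degree at most two. Put $H_k := H(X_k, X_{k+1})$, and suppose that $\Sigma := \E_\infty H_0 \succ 0$. If $\delta \in (0,1)$ and $N \geq C m (d + n + \log(1/\delta))$, then with probability at least $1 - \delta$,
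\begin{align*}
  \sum_{k=1}^{N} H_k \succeq \frac{N}{128} \Sigma \:.
\end{align*}
\end{thm}
\begin{proof}
Replacing $q_i$ by $\Sigma^{-1/2} q_i$, we may assume $\Sigma = I$. Let $H_k' := H_k \mathbf{1}\{\Tr H_k \leq 324 d\}$, and set
\begin{align*}
  S := \frac{1}{648 m} \sum_{k=1}^{N} H_k' \:, \quad \tau := \frac{N}{m} \:, \quad r := \frac{1}{72} \:.
\end{align*}
Note that $\Tr S \leq d\tau/2$.

Fix a unit vector $v$. In the stationary system, $v^\T H_0 v$ has mean $1$ and, by \eqref{eq:sos}, second moment at most $81$. The event $\Tr H_0 > 324 d$ has probability at most $1/18^2$, so Cauchy--Schwarz gives $\E_\infty v^\T H_0' v \geq 1/2$. Since $e^{-x} \leq 1 - x + x^2/2$ for $x \geq 0$, we get $\E_\infty \exp(-v^\T H_0' v / 162) \leq 1 - 1/648$. Lemma~\ref{lem:decouple} now yields
\begin{align}
  \E e^{-v^\T S v} \leq 2^n e^{-r^2 \tau} \:. \label{eq:laplace}
\end{align}
Because $S \succeq 0$, this extends to all $\norm{v} \geq 1$.

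Let $u$ be a unit eigenvector for $\lambda_{\min}(S)$. The ball of radius $r$ around $2u$ lies in the fixed shell $\{1 \leq \norm{v} \leq 3\}$, and the average of $v^\T S v$ over this ball is $4\lambda_{\min}(S) + r^2 \Tr(S)/(d+2)$. Normalize Lebesgue measure so that the unit ball has volume one. By Jensen's inequality on the small ball,
\begin{align*}
  r^d e^{-4\lambda_{\min}(S) - r^2 \tau/2} \leq \int_{1 \leq \norm{v} \leq 3} e^{-v^\T S v} \, dv \:.
\end{align*}
Taking expectations and using \eqref{eq:laplace} gives $\E e^{-4\lambda_{\min}(S)} \leq 2^n (3/r)^d e^{-r^2\tau/2}$. By Markov's inequality, $\lambda_{\min}(S) \geq r^2\tau/16$ except with probability $2^n (3/r)^d e^{-r^2\tau/4} \leq \delta$. Finally, $\sum_k H_k \succeq 648 m S$ and $648 m r^2 \tau/16 = N/128$.
\end{proof}

\section{Decorrelation Time of Linear Dynamical Systems}

To compare with~\cite{tu17}, we express $m$ through the stability parameters used there. For $\rho \in (\rho(L), 1)$, define
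\begin{align}
  \Gamma := \sup_{\abs{z} = 1} \norm{(zI - \rho^{-1} L)^{-1}} \:, \quad
  \Gt := \Gamma \sqrt{\Tr(P_\infty) + n/(1-\rho^2)} \:, \quad
  \lambda := \lambda_{\min}(P_\infty) \:. \label{eq:params}
\end{align}

\begin{prop}
\label{prop:m}
We have $m \leq 4\norm{P_\infty}$, $\; m \leq 3\log(2\Gt)/(1-\rho)$, and $\lambda \leq 1/(1-\rho)$.
\end{prop}
\begin{proof}
The equation $L P_\infty L^\T = P_\infty - I$ gives
\begin{align*}
  (1 - 1/\lambda) P_\infty \preceq L P_\infty L^\T \preceq (1 - 1/\norm{P_\infty}) P_\infty \:.
\end{align*}
Iterating the right inequality gives $m \leq 2 + \norm{P_\infty} \log 3$, hence the first claim. Taking determinants in the left one gives $1 - 1/\lambda \leq \abs{\det L}^{2/n} \leq \rho$, hence the third.

Cauchy's formula $(L/\rho)^k = \frac{1}{2\pi i} \oint_{\abs{z}=1} z^k (zI - L/\rho)^{-1} dz$ shows that $\norm{L^k} \leq \Gamma \rho^k$ for $k \geq 0$. In particular $\Gamma \geq 1$ and $\Gt \geq \sqrt2$. It also follows that $L^k P_\infty (L^k)^\T \preceq \Gt^2 \rho^{2k} I \preceq \Gt^2 \rho^{2k} P_\infty$. Thus $m \leq 2 + \log(2\Gt)/(1-\rho)$, which implies the second claim.
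\end{proof}

\section{Least-Squares Temporal Difference Learning}
\label{sec:lstd}

Consider the dynamics $X_{k+1} = A X_k + B U_k + W_k$, with stage cost $x^\T Q x + u^\T R u$ for $Q, R \succ 0$ and discount factor $\gamma \in (0,1)$. (Using rewards in place of costs only changes a sign.) Under a stabilizing policy $\pi(x) = Kx$, the state follows \eqref{eq:system} with $L = A + BK$. The value function is $x^\T P_\pi x + \eta \Tr(P_\pi)$, where
\begin{align*}
  \eta := \frac{\gamma}{1-\gamma} \:, \qquad P_\pi = Q + K^\T R K + \gamma L^\T P_\pi L \:.
\end{align*}
Let $\svec$ be a linear isometry from the symmetric matrices, with the Frobenius norm, onto $\R^d$, $d = n(n+1)/2$, and let $\smat$ be its inverse. Put $\phi(x) := \svec(xx^\T + \eta I)$, $\phi_k := \phi(X_k)$ and $v_\pi := \svec(P_\pi)$. The observed costs $c_k := X_k^\T (Q + K^\T R K) X_k$ satisfy Bellman's equation
\begin{align}
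  c_k = \ip{\phi_k - \gamma \E[\phi_{k+1} \mid X_k]}{v_\pi} \:. \label{eq:bellman}
\end{align}
With $\dag$ denoting the pseudo-inverse, the LSTD estimator is
\begin{align}
  \widehat{P} := \smat(G^\dag b) \:, \quad G := \sum_{k=1}^{N} \phi_k (\phi_k - \gamma \phi_{k+1})^\T \:, \quad b := \sum_{k=1}^{N} \phi_k c_k \:. \label{eq:lstd}
\end{align}
Its pathwise version replaces $\phi_{N+1}$ by $0$ in $G$.

\begin{thm}
\label{thm:main}
There are universal constants $C_0, C_1 \geq 1$ with the following property. Fix $\delta \in (0,1)$ and $\rho \in (\rho(L), 1)$. Let $\Gt$ and $\lambda$ be as in \eqref{eq:params}, and put $D := \max\{\Tr(P_\infty), \eta\sqrt{n}\}$. Suppose that
\begin{align}
  N \geq C_0 \frac{D^2}{(1-\rho)\lambda^2} \log(4\Gt/\delta) \:. \label{eq:N}
\end{align}
Then the bound
\begin{align}
  \frac{\norm{\widehat{P} - P_\pi}_F}{\norm{P_\pi}_F} \leq \varepsilon_N := C_1 \frac{\eta \sqrt{\norm{P_\infty}} \, D}{\sqrt{N} \lambda^2} \log^2(4/\delta) \label{eq:error}
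\end{align}
holds with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\widehat{P}$ is the LSTD estimator and $\varepsilon_N \leq 1$;
\item $\widehat{P}$ is the LSTD estimator and $N \geq C_0 \norm{P_\infty} \log^2(4/\delta)$;
\item $\widehat{P}$ is the pathwise LSTD estimator.
\end{enumerate}
\end{thm}

We first compare this with~\cite[Theorem~4.3]{tu17}. The hypothesis there is \eqref{eq:N} with $\log(4\Gt/\delta)$ replaced by $\log(\Gt N/\delta) \log\log(\Gt N/\delta)$, which is larger once $N \geq 11$. The conclusion there is \eqref{eq:error} with $\log^2(4/\delta)$ replaced by $\mathrm{polylog}(N, n, 1/\delta)$. Case (i) therefore gives the original guarantee whenever that guarantee improves on the trivial estimate $\widehat{P} = 0$.

Cases (ii) and (iii) matter only when $\varepsilon_N > 1$. The original statement makes no restriction there, but one is needed: Proposition~\ref{prop:counter} shows that the statement fails when $N$ is a small constant multiple of $\norm{P_\infty} \log^2(1/\delta)$.

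We turn to the proof. Assume the hypotheses of Theorem~\ref{thm:main} with $C_0$ sufficiently large, and write $t := \log(4/\delta) \geq 1$. Since $D \geq \Tr(P_\infty) \geq n\lambda$, Proposition~\ref{prop:m} and \eqref{eq:N} give
\begin{align}
  n \Tr(P_\infty) \, t \leq \frac{D^2 t}{\lambda} \leq \frac{N}{C_0} \:, \qquad
  m(d + n + t) \leq \frac{6 n^2 \log(2\Gt)}{1-\rho} + 4\norm{P_\infty} t \leq \frac{10 N}{C_0} \:. \label{eq:budget}
\end{align}
We also record one variance. If $X_k \sim \calN(0, \Lambda)$ with $\Lambda \preceq P_\infty$ and $V$ is symmetric, Lemma~\ref{lem:gauss}(a) gives
\begin{align}
  \E \Var(X_{k+1}^\T V X_{k+1} \mid X_k) = 2\norm{V}_F^2 + 4\Tr(V L \Lambda L^\T V) \leq 4\norm{P_\infty^{1/2} V}_F^2 - 2\norm{V}_F^2 \:, \label{eq:condvar}
\end{align}
with equality when $\Lambda = P_\infty$.

When $G$ is invertible, the estimation error is $G^{-1}(b - G v_\pi)$. The next two lemmas bound the two factors.

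\begin{lem}
\label{lem:G}
With probability at least $1 - 3\delta/4$, every $v \in \R^d$ satisfies
\begin{align*}
  v^\T G v \geq \frac{N}{256} (1-\gamma) \lambda^2 \norm{v}^2 \:.
\end{align*}
\end{lem}
\begin{proof}
Let $V := \smat(v)$ and $f_k := \ip{v}{\phi_k}$, except that $f_{N+1} := 0$ in case (iii). Completing the square,
\begin{align*}
  f_k (f_k - \gamma f_{k+1}) = (1-\gamma) f_k^2 + \frac{\gamma}{2} (f_{k+1} - f_k)^2 + \frac{\gamma}{2} (f_k^2 - f_{k+1}^2) \:.
\end{align*}
The last term telescopes. Summing over $k$ and dropping non-negative terms,
\begin{align*}
  v^\T G v \geq \sum_{k=1}^{N-1} v^\T H_k v - \frac{\gamma}{2} f_{N+1}^2 \:, \quad
  H_k := (1-\gamma) \phi_k \phi_k^\T + \frac{\gamma}{2} (\phi_{k+1} - \phi_k)(\phi_{k+1} - \phi_k)^\T \:.
\end{align*}
A second moment is at least the corresponding variance, so Lemma~\ref{lem:gauss}(a) and \eqref{eq:condvar} give
\begin{align*}
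  \E_\infty f_0^2 &\geq 2\norm{P_\infty^{1/2} V P_\infty^{1/2}}_F^2 \geq 2\lambda^2 \norm{v}^2 \:, \\
  \E_\infty (f_1 - f_0)^2 &\geq \E_\infty \Var(f_1 \mid X_0) \geq 2\norm{P_\infty^{1/2} V}_F^2 \:.
\end{align*}
By \eqref{eq:budget}, Theorem~\ref{thm:cov} applies to the $N - 1 \geq N/2$ matrices $H_k$. With probability at least $1 - \delta/4$, for all $v$,
\begin{align}
  v^\T G v \geq \frac{N}{128} (1-\gamma) \lambda^2 \norm{v}^2 + \frac{N}{256} \gamma \norm{P_\infty^{1/2} V}_F^2 - \frac{\gamma}{2} f_{N+1}^2 \:. \label{eq:three}
\end{align}
This settles case (iii).

In the other cases $f_{N+1} = \ip{V}{xx^\T + \eta I}$ with $x := X_{N+1}$. By Lemma~\ref{lem:gauss}(b), with probability at least $1 - \delta/2$,
\begin{align*}
  \norm{x}^2 \leq 2\Tr(P_\infty) + 4\norm{P_\infty} t \:, \qquad \norm{P_\infty^{-1/2} x}^2 \leq 2n + 4t \:.
\end{align*}

In case (i), use $\abs{f_{N+1}} \leq (\norm{x}^2 + \eta\sqrt{n}) \norm{v} \leq 7Dt \norm{v}$. The condition $\varepsilon_N \leq 1$ implies $N \geq \eta^2 D^2 t^4/\lambda^3$, and \eqref{eq:budget} implies $N \geq C_0 D^2/\lambda$. The geometric mean of these bounds is $N \geq \sqrt{C_0} \, \eta D^2 t^2/\lambda^2$. Hence $\gamma f_{N+1}^2 \leq 49 C_0^{-1/2} N (1-\gamma) \lambda^2 \norm{v}^2$, and half of the first term in \eqref{eq:three} absorbs the third.

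In case (ii), use $f_{N+1}^2 \leq \norm{P_\infty^{1/2} V}_F^2 \, \norm{P_\infty^{-1/2}(xx^\T + \eta I)}_F^2$. By \eqref{eq:budget}, the last factor is at most
\begin{align*}
  2\norm{P_\infty^{-1/2} x}^2 \norm{x}^2 + \frac{2\eta^2 n}{\lambda} \leq C \Big( \frac{D^2 t}{\lambda} + \norm{P_\infty} t^2 \Big) \leq \frac{2CN}{C_0} \:.
\end{align*}
So the second term in \eqref{eq:three} absorbs the third.
\end{proof}

\begin{lem}
\label{lem:noise}
With probability at least $1 - \delta/4$,
\begin{align*}
  \norm{b - G v_\pi} \leq C \gamma t^2 D \sqrt{N \norm{P_\infty}} \, \norm{v_\pi} \:.
\end{align*}
\end{lem}
\begin{proof}
Put $Z := (b - G v_\pi)/\gamma$. In cases (i) and (ii), \eqref{eq:bellman} gives
\begin{align*}
  Z = \sum_{k=1}^{N} \phi_k \Delta_k \:, \quad \Delta_k := \ip{\phi_{k+1} - \E[\phi_{k+1} \mid X_k]}{v_\pi} \:.
\end{align*}
We have $\E \Delta_k^2 \leq 4\norm{P_\infty} \norm{v_\pi}^2$ by \eqref{eq:condvar}, and $\E\norm{\phi_k}^2 \leq 2\E\norm{X_k}^4 + 2\eta^2 n \leq 8D^2$. The summands of $Z$ are martingale differences, hence orthogonal. By Cauchy--Schwarz and \eqref{eq:sos},
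\begin{align*}
  \E\norm{Z}^2 = \sum_{k=1}^{N} \E\big[\norm{\phi_k}^2 \Delta_k^2\big] \leq 81 \sum_{k=1}^{N} \E\norm{\phi_k}^2 \, \E\Delta_k^2 \leq C N D^2 \norm{P_\infty} \norm{v_\pi}^2 \:.
\end{align*}
In case (iii), $Z$ has the extra term $-\phi_N \ip{\phi_{N+1}}{v_\pi}$, whose second moment is likewise at most $C D^4 \norm{v_\pi}^2$. Since $D^2 \leq N\lambda \leq N\norm{P_\infty}$ by \eqref{eq:budget}, the bound on $\E\norm{Z}^2$ persists.

Each coordinate of $Z$ is a polynomial of degree at most four in $W_0, \dots, W_N$. By \eqref{eq:sos} with $q = t$ and Markov's inequality, $\norm{Z}^2 \leq e (2t)^4 \, \E\norm{Z}^2$ except with probability $e^{-t} = \delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conclusions of both lemmas hold with probability at least $1-\delta$. On that event $G$ is invertible, and
\[
  \norm{\widehat{P} - P_\pi}_F = \norm{G^{-1}(b - G v_\pi)} \leq \frac{256 \, \norm{b - G v_\pi}}{N (1-\gamma) \lambda^2} \leq C_1 \frac{\eta \sqrt{\norm{P_\infty}} \, D t^2}{\sqrt{N} \lambda^2} \norm{P_\pi}_F \:. \qedhere
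\]
\end{proof}

\section{Conclusion}

We derived the finite-time guarantee for LSTD on LQR from Gaussian hypercontractivity and second-moment computations, and identified the effect of the last observed state. The argument suggests two further questions.

\paragraph{Other noise distributions.}
Lemma~\ref{lem:decouple} rests on the fact that a power of the transition operator is a contraction from $L^2$ to $L^4$. Which non-Gaussian linear systems have this property, with a comparable power?

\paragraph{Off-policy data.}
The telescoping in Lemma~\ref{lem:G} requires the data to come from the policy being evaluated. Is there a substitute that would lower the quartic trajectory length in~\cite{krauth19}?

\appendix

\section{Two Gaussian Facts}

Both of the following facts are standard.

\begin{lem}
\label{lem:gauss}
Let $x \sim \calN(a, \Lambda)$.
\begin{enumerate}[(a)]
\item For symmetric $V$, $\Var(x^\T V x) = 2\norm{\Lambda^{1/2} V \Lambda^{1/2}}_F^2 + 4\norm{\Lambda^{1/2} V a}^2$.
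\item If $a = 0$, $\norm{\Lambda} \leq s$ and $s, t > 0$, then $\norm{x}^2 \leq 2\Tr(\Lambda) + 4st$ with probability at least $1 - e^{-t}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Write $x = a + \Lambda^{1/2} z$ with $z \sim \calN(0, I)$. The linear and quadratic parts of $x^\T V x$ in $z$ are uncorrelated by symmetry. Diagonalize the quadratic part and use $\Var(z_i^2) = 2$.

(b) If $\mu_i$ are the eigenvalues of $\Lambda$, then $\E e^{\norm{x}^2/(4s)} = \prod_i (1 - \mu_i/(2s))^{-1/2} \leq e^{\Tr(\Lambda)/(2s)}$. Apply Markov's inequality.
\end{proof}

\section{The Effect of the Last State}
\label{sec:counter}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It explains why that theorem has cases.

Appendix~B of~\cite{tu17} appends a zero row to the matrix with rows $\phi_1, \dots, \phi_N$, shifts the rows up by one, and takes the first $N$ rows of the result to be $\phi_2, \dots, \phi_{N+1}$. The $N$-th row is in fact zero, so that argument applies only to the pathwise estimator. For the estimator \eqref{eq:lstd}, a rare excursion at the end of the trajectory can make $G$ nearly singular.

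\begin{prop}
\label{prop:counter}
For every integer $\ell \geq 2$ there is an instance with $n = 1$ and $P_\infty = \ell$ such that the following holds for all large $N$. With $\delta := \exp(-384\sqrt{N/\ell})$, the estimator \eqref{eq:lstd} has relative error at least $\delta^{-1/3}$ with probability greater than $\delta$.
\end{prop}

Here $\log(1/\delta) = O(\sqrt{N})$, so the hypothesis of~\cite[Theorem~4.3]{tu17} holds for large $N$, whatever its constant. The conclusion fails, since $\delta^{-1/3}$ outgrows every polynomial in $\log N$ and $\log(1/\delta)$. Moreover $N = \norm{P_\infty} \log^2(1/\delta)/384^2$, so the threshold in case (ii) is sharp up to a constant.

\begin{proof}
Take $A = L = \sqrt{1 - 1/\ell}$, $K = 0$, $B = Q = R = 1$ and $\gamma = \ell/(\ell+1)$. Then $P_\infty = \eta = \ell$, $\phi(x) = x^2 + \ell$, and
\begin{align*}
  \E_\infty[\phi_0(\phi_0 - \gamma\phi_1)] = (1-\gamma) \E_\infty \phi_0^2 + \frac{\gamma}{2} \E_\infty (\phi_1 - \phi_0)^2 = 6(1-\gamma)\ell^2 + 2\gamma\ell = 8\gamma\ell \:.
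\end{align*}
The ramp $u_k := \max\{k - (N + 1 - \ell), 0\}$ is the response of the system to the inputs $w_k := u_{k+1} - L u_k$, $0 \leq k \leq N$. The last $\ell$ of these lie in $[1,2]$ and the others vanish, so $\ell \leq \norm{w}^2 \leq 4\ell$. Let $W := (W_0, \dots, W_N)$ and $g := \ip{W}{w}/\norm{w}^2 \sim \calN(0, \norm{w}^{-2})$. Then $X_k = Y_k + g u_k$, where $Y$ is a centered Gaussian sequence independent of $g$, with $\Var(Y_k) \leq \ell$.

Given $Y$, the scalar $G = G(g)$ is a quartic polynomial in $g$. Since $(1-\gamma) j \leq \gamma$ for $j \leq \ell$, its leading coefficient is
\begin{align*}
  \sum_{j=0}^{\ell-1} j^2 \big( j^2 - \gamma (j+1)^2 \big) \leq -\gamma \sum_{j=0}^{\ell-1} j^3 \leq -\frac{\gamma \ell^4}{16} \:.
\end{align*}
Let $N \to \infty$ with $\ell$ fixed. The coefficients of $g$, $g^2$ and $g^3$ are fixed polynomials in the last $\ell+1$ values of $Y$, so they are bounded in probability. Since $Y_k = X_k$ for $k \leq N + 1 - \ell$, the ergodic theorem gives $G(0)/N \to 8\gamma\ell$ in probability. Put $s := 4(N/\ell^3)^{1/4}$, so that the quartic term at $g = s$ is at most $-16\gamma\ell N$. For large $N$, with probability at least $1/2$ over $Y$,
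\begin{align*}
  G(0) > 0 > G(s) \:, \qquad \abs{G'} \leq N \text{ on } [0, 2s] \:, \qquad b \geq \sum_{k=1}^{N-\ell} \phi(Y_k) Y_k^2 \geq 1 \:.
\end{align*}
Fix such a $Y$, and let $g_*$ be the least root of $G$ in $(0, s)$. On $[0, 2s]$, the density of $g$ is at least $\frac12 e^{-8\ell s^2} = \frac12 \delta^{1/3}$. For almost every $g \in [g_*, g_* + \delta^{1/2}]$ we have $0 < \abs{G(g)} \leq N\delta^{1/2}$, and so $\abs{\widehat{P}} \geq \delta^{-1/2}/N$. This happens with overall probability at least $\frac14 \delta^{5/6}$. For large $N$ that probability exceeds $\delta$, and since $P_\pi$ does not depend on $N$, the relative error exceeds $\delta^{-1/3}$.
\end{proof}

\end{document}
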